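# Semiparametric limits to incoherent imaging with finite pixels and a Gaussian point-spread function

Claude

*Autonomous unpublished manuscript*

**Abstract.** With infinitesimal pixels, a camera can estimate any moment of an unknown incoherent object with a mean-square error of order $1/N$, where $N$ is the photon number. I show that this rate can be lost at every finite pixel size. For a Gaussian point-spread function of unit variance, no background light, and an arbitrary object on a known interval $[-\Delta,\Delta]$, the minimax error at a fixed pixel pitch $a$ has the exact order $(\ln N)^{-\nu}[\tanh(a\Delta/4)]^{4\sqrt{2\ln N}/a}$, with an explicit $\nu$. This decays more slowly than any power of $N$, whereas ideal spatial-mode demultiplexing (SPADE) achieves $1/N$ for the even moments. I also determine how fast the pixels must shrink. For $a=c\sqrt{\ln\ln N/\ln N}$, the infinitesimal-pixel Cramér–Rao bound is asymptotically attainable when $c$ is below a constant $c_*\approx4.13$, and the minimax error exceeds it by a diverging factor when $c>c_*$.

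## I. Introduction

Every camera has pixels. For the localization of a point source their cost is well understood, and it is a constant factor in the Cramér–Rao bound (CRB) [1,2]. An object of unknown shape calls for semiparametric theory instead. Tsang [3] used that theory to compute the CRB for object moments and to construct efficient estimators, both for direct imaging and for spatial-mode demultiplexing (SPADE) [4]. Both errors are proportional to $1/N$, and SPADE wins through its prefactor. The direct-imaging result assumes infinitesimal pixels, and Ref. [3] notes that it remains a lower bound for a real camera. The theory has since been extended considerably [5,6], but I know of no work that determines how far that lower bound can be raised when the pixels are finite.

Here I answer the question for a Gaussian point-spread function, a uniform pixel grid of pitch $a$, no background light, and an object confined to a known interval $[-\Delta,\Delta]$. As $N\to\infty$, the minimax mean-square error for any fixed moment of order at least one behaves as follows.

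| Pitch $a$ | Error |
|---|---|
| fixed | of order $(\ln N)^{-\nu}[\tanh(a\Delta/4)]^{4\sqrt{2\ln N}/a}$ |
| $\lambda\ln\ln N/\sqrt{\ln N}$ | $N^{-\mu+o(1)}$, with $\mu=2/(1+\sqrt{1+\lambda^2/2})$ |
| $c\sqrt{\ln\ln N/\ln N}$, $c>c_*$ | $N^{-1}\exp[\Theta(\ln N/\ln\ln N)]$, with an explicit constant in the exponent |
| $c\sqrt{\ln\ln N/\ln N}$, $c<c_*$ | the CRB of Ref. [3] is attained, uniformly over objects |

The closest earlier work concerns rounded data. Sheppard's corrections [7] remove the leading bias of binned moments and leave a remainder that is periodic in the grid position [8–10]. Those results analyze particular estimators, while the lower bounds here cover all estimators. Mean estimation from coarse data has also been studied for a single Gaussian [11], which corresponds to one point source.

Several of the tools are borrowed. The duality between linear estimators and two-point bounds follows Donoho and Liu [12], and moment matching with Hermite expansions follows Cai and Low [13]. The scale $\ln N/\ln\ln N$ is familiar from Gaussian mixture estimation [14]. The constant $c_*$ comes from combining the contour analysis of the trapezoidal rule [15] with constrained equilibrium measures [16], specifically the one found by Douglas and Kazakov [17,18]. A related conflict between accuracy and stability arises for equispaced quadrature on a finite interval [19].

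Section II sets up the model, and Sec. III turns the estimation problem into a quadrature problem. Section IV treats a fixed pitch, Sec. V the power-law regime, and Sec. VI the threshold for efficiency. Section VII compares the camera with SPADE, and Sec. VIII discusses limitations. The appendices supply the technical lemmas.

## II. Direct imaging with pixels

Let $F$ be a probability measure on $[-\Delta,\Delta]$, where $\Delta>0$ is known. The parameter of interest is the moment $\theta_k=\int y^k\,dF(y)$ for a fixed $k\ge1$. Conditioned on $N$ detections, the photon positions $X_1,\dots,X_N$ are independent with density

$$
f(x)=\int H(x-y)\,dF(y),\qquad H(x)=\frac{e^{-x^2/2}}{\sqrt{2\pi}}. \tag{2.1}
$$

Write $Z$ for a standard normal variable and $\mathrm{He}_l$ for the Hermite polynomials, so that

$$
H(x-y)=H(x)\sum_{l\ge0}\frac{y^l}{l!}\mathrm{He}_l(x),\qquad \mathbb E\,\mathrm{He}_l(y+Z)=y^l. \tag{2.2}
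$$

If the positions are observed exactly, the constrained CRB of Ref. [3] is

$$
\mathrm{CRB}^{(\rm direct)}=\frac{\mathbb V[\mathrm{He}_k(X_1)]}{N}, \tag{2.3}
$$

and the sample mean of $\mathrm{He}_k$ attains it.

A camera reports only the pixel $(t_j,t_{j+1}]$ that contains each photon. The edges are

$$
t_j=(j+s)a,\qquad j\in\mathbb Z,
$$

with a known pitch $a>0$ and a known, fixed offset $s\in[0,1)$. Define the minimax error

$$
R_N=\inf_{\check\theta}\sup_F\mathbb E(\check\theta-\theta_k)^2, \tag{2.4}
$$

where $\check\theta$ ranges over all functions of the pixel counts. Constants below may depend on any parameter that is held fixed, but not on $N$ or $F$.

The first sign of trouble follows directly from the completeness of the Gaussian model noted in Ref. [3].

**Proposition 1.** *For every $a>0$ and every $F$, the pixelated model has no square-integrable influence function for $\theta_k$. Its semiparametric CRB is therefore infinite.*

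*Proof.* By Eq. (2.2), an influence function is an $h\in L^2(f)$ that is constant on each pixel and obeys $\int h\,\mathrm{He}_lH\,dx=l!\,\delta_{lk}$ for all $l\ge1$. For a suitable constant $h_0$, all moments of $(h-\mathrm{He}_k-h_0)H$ then vanish. Since $f(x)\ge H(|x|+\Delta)$, the Cauchy–Schwarz inequality shows that this function has an entire Fourier transform. Hence $h=\mathrm{He}_k+h_0$ almost everywhere, which is impossible for a step function. ∎

An infinite CRB says little about the error of biased estimators. The rest of the paper therefore studies $R_N$.

## III. Estimators as quadrature rules

### A. Upper bounds

Assign a real weight $w_j$ to each edge, with

$$
\|w\|:=\sum_j|w_j|\,e^{t_j^2/4+\Delta|t_j|/2}<\infty. \tag{3.1}
$$

Define the step function

$$
h_w(x)=\text{const}+\sum_j\frac{w_j}{H(t_j)}\left(1_{x>t_j}-1_{0>t_j}\right),
$$

with the constant chosen to make $\mathbb E h_w(Z)=0$. The estimator is $N^{-1}\sum_i h_w(X_i)$.

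The $j$th bracket vanishes unless $|x|\ge|t_j|$, and

$$
\Pr(|y+Z|\ge t)\le2e^{-t^2/2+\Delta t}\qquad(|y|\le\Delta,\ t\ge0). \tag{3.2}
$$

The triangle inequality thus gives

$$
\|h_w\|_*:=\sup_{|y|\le\Delta}\sqrt{\mathbb E h_w(y+Z)^2}\le C\|w\|. \tag{3.3}
$$

Differentiating $\mathbb Eh_w(y+Z)$ shows that the bias for a point source at $y$ is

$$
b_w(y)=\int_0^ye^{-x^2/2}A_w(x)\,dx,\qquad A_w(y)=\sum_jw_je^{t_jy}-ky^{k-1}e^{y^2/2}. \tag{3.4}
$$

It follows that

$$
R_N\le\sup_{|y|\le\Delta}b_w(y)^2+\frac{C\|w\|^2}{N}. \tag{3.5}
$$

To interpret $A_w$, put

$$
P=\mathrm{He}_k',\qquad Q(p)=\int p(t)P(t)H(t)\,dt.
$$

Since $Q(e^{ty})=ky^{k-1}e^{y^2/2}$, the function $A_w$ is the error of the quadrature rule $\sum_jw_jp(t_j)\approx Q(p)$ on exponentials. If the rule is exact for polynomials of degree below $m$, then $A_w$ has a zero of order at least $m$ at the origin.

### B. Lower bounds

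If the $N$-photon data from two objects $F_\pm$ are within total-variation distance $d$, Le Cam's two-point inequality [20] gives

$$
R_N\ge\frac{1-d}{4}\left[\theta_k(F_+)-\theta_k(F_-)\right]^2. \tag{3.6}
$$

Define

$$
M_N=\frac{\ln N}{\ln\ln N},\qquad T_m=\sum_{l>m}\frac{\Delta^{2l}}{l!}.
$$

Note that $e^{O(M_N)}=N^{o(1)}$. For each fixed $\delta>0$ and all large $N$, Stirling's formula gives

$$
T_m\le1/N\quad\text{whenever }m\ge(1+\delta)M_N. \tag{3.7}
$$

The following lemma, proved in Appendix A, builds $F_\pm$ from a polynomial that is small at the pixel edges but has a large $Q(p)$.

**Lemma 1.** *Let $a\le1$, and let $p$ be a nonzero real polynomial of degree $O(M_N)$. Put*

$$
B=\max_l\left|\int p\,\mathrm{He}_l'H\,dt\right|,\qquad D^2=\frac1a\sum_jp(t_j)^2H(t_j)e^{a|t_j|}.
$$

*Then, for large $N$,*

$$
R_N\ge\frac{Q(p)^2}{e^{O(M_N)}B^2+CND^2}. \tag{3.8}
$$

## IV. Moment estimation with a fixed pitch

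**Theorem 1.** *Fix $a,\Delta,s,k$ in the model of Sec. II, and let $r=\tanh(a\Delta/4)$. As $N\to\infty$,*

$$
R_N\asymp(\ln N)^{-\nu}\,r^{4\sqrt{2\ln N}/a}, \tag{4.1}
$$

*where $\asymp$ means equality up to constant factors and*

$$
\nu=\begin{cases}3/2,&s-(k-1)/2\notin\mathbb Z,\\ 5/2,&s-(k-1)/2\in\mathbb Z\text{ and }(k-1)a^2\ne\pi^2,\\ 7/2,&\text{otherwise}.\end{cases}
$$

The reason is that photons reach only about

$$
n_0=\sqrt{2\ln N}/a
$$

edges on each side of the object. Each further pair of edges reduces the bias by only a constant factor, because the functions $e^{jay}$ all have the imaginary period $2\pi i/a$ and the function they must approximate does not.

### A. A basis adapted to the pixels

Let

$$
g(y)=ky^{k-1}e^{y^2/2-say},\qquad u=\frac{\sinh(ay/2)}{\sinh(a\Delta/2)}.
$$

Then $A_w(y)=e^{say}[\sum_jw_je^{jay}-g(y)]$, and $u$ maps $[-\Delta,\Delta]$ smoothly onto $[-1,1]$. Let $U_m$ be the Chebyshev polynomials of the second kind, and let $\bar m\in\{0,1\}$ be the parity of $m$. Define

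$$
e_m(y)=U_m(u)\cosh^{\bar m}(ay/2),\qquad e_m^*(y)=\frac2\pi\,\frac{U_m(u)\sqrt{1-u^2}}{\cosh^{\bar m}(ay/2)}\,\frac{du}{dy}.
$$

Orthogonality and parity give $\int_{-\Delta}^{\Delta}e_m^*e_l\,dy=\delta_{ml}$. The functions $e_0,\dots,e_{2n}$ are linear combinations of $\{e^{jay}:|j|\le n\}$, and they span that space by a dimension count. The Chebyshev recurrence shows that their coefficients have absolute sum at most $C^n$ for $n\ge1$.

Appendix B proves the following.

**Lemma 2.** *On $[-\Delta,\Delta]$, $g=\sum_mg_me_m$ uniformly, with $g_m=O(m^{1-\nu}r^m)$. For all large $m$ of at least one parity, $|g_m|\asymp m^{1-\nu}r^m$.*

### B. Upper bound

Choose the weights by $\sum_{|j|\le n}w_je^{jay}=\sum_{m\le2n}g_me_m(y)$. Equation (3.4) becomes

$$
b_w(y)=-\sum_{m>2n}g_m\int_0^ye^{-x^2/2+sax}e_m(x)\,dx.
$$

In the variable $u$, each integrand is $U_m$ times one of two fixed smooth functions. Since $U_m$ has a primitive bounded by $1/(m+1)$, integration by parts shows that each integral is $O(1/m)$. Therefore

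$$
\sup_{|y|\le\Delta}|b_w(y)|=O(n^{-\nu}r^{2n}).
$$

The coefficient bound gives $\|w\|^2\le e^{a^2n^2/2+Cn}$. Take $n=\lfloor n_0\rfloor-C_1$ for an integer constant $C_1$. Then $a^2n^2/2-\ln N\le-a^2C_1n$, so $\|w\|^2/N\le r^{5n}$ if $C_1$ is large enough. Equation (3.5) yields $R_N=O(n_0^{-2\nu}r^{4n_0})$.

### C. Lower bound

Take $n=\lceil n_0\rceil+C_2$, where the integer $C_2$ satisfies $(C_2-1)a\ge\Delta+1$. By Eq. (3.2), for large $N$ and every $F$, a photon falls outside $(t_{-n},t_n]$ with probability at most $1/(2N)$.

Choose $m\in\{2n+1,2n+2\}$ with the parity singled out by Lemma 2. On $[-\Delta,\Delta]$, define

$$
W(y)=e^{y^2/2-say}e_m^*(y),\qquad d\sigma=-W'(y)\,dy.
$$

Because $U_m(u)\sqrt{1-u^2}=\sin[(m+1)\arccos u]$, the function $W$ is absolutely continuous, vanishes at $\pm\Delta$, and has variation $O(m)$. Thus $\sigma$ has zero total mass and total variation $\|\sigma\|=O(m)$. Integration by parts gives

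$$
\int\Pr(y+Z>t_j)\,d\sigma(y)=H(t_j)\int e^{jay}e_m^*\,dy=0\qquad(|j|\le n),
$$

$$
\int y^k\,d\sigma=\int g\,e_m^*\,dy=g_m.
$$

Let $F_\pm=2\sigma_\pm/\|\sigma\|$ be the normalized positive and negative parts of $\sigma$. They give identical probabilities to every pixel inside $(t_{-n},t_n]$, so $d\le1/2$. Their $k$th moments differ by $2|g_m|/\|\sigma\|$, which is at least a constant times $n^{-\nu}r^{2n}$. Equation (3.6) completes the proof of Theorem 1. ∎

The difficulty is present near every object $F_0$. For any fixed $\eta\in(0,1)$, the pair $(1-\eta)F_0+\eta F_\pm$ gives the same lower bound multiplied by $\eta^2$.

## V. Moment estimation with a shrinking pitch

A power law returns when the pitch shrinks at the following rate.

**Theorem 2.** *Fix $\Delta,s,k$ and $\lambda>0$ in the model of Sec. II, and let $a=\lambda\ln\ln N/\sqrt{\ln N}$. Then*

$$
R_N=N^{-\mu+o(1)},\qquad \mu=\frac{2}{1+\sqrt{1+\lambda^2/2}}. \tag{5.1}
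$$

*Proof.* The exponent solves $\mu=1-\lambda^2\mu^2/8$. Put $L=\lambda\mu\sqrt{\ln N}/2$. The number of edges in $[-L,L]$ is $m=2L/a+O(1)=\mu M_N+O(1)$, and

$$
a^{2m}=N^{-\mu+o(1)},\quad e^{L^2/2}=N^{1-\mu},\quad a^{-2}+L=o(m),\quad m=o(L^2). \tag{5.2}
$$

*Upper bound.* Let $\ell_j$ be the Lagrange polynomials for these $m$ edges. Put $w_j=Q(\ell_j)$ on them and $w_j=0$ elsewhere. Equal spacing gives

$$
|\ell_j(t)|\le\frac{[2(L+|t|)/a]^{m-1}}{(m-1)!}\le C^me^{m|t|/L}.
$$

Hence $|w_j|\le e^{O(m)}$ and $\|w\|^2/N\le N^{-\mu+o(1)}$.

The rule is exact below degree $m$, and $|A_w|\le e^{O(m)}$ on the complex circle $|y|=1/a$. The Schwarz lemma gives $|A_w|\le e^{O(m)}(a\Delta)^m$ on $[-\Delta,\Delta]$. Equations (3.4), (3.5), and (5.2) now give the upper bound.

*Lower bound.* Fix $\delta\in(0,1)$ and take

$$
p(t)=P(t)\prod_{|t_j|\le L}\frac{t-t_j}{L}\prod_{|t_j|\le\delta L}\frac{t-t_j}{L},
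$$

which has degree $n=(1+\delta)m+O(1)$. The product $pP$ has constant sign on $[-\delta L,\delta L]$.

Suppose $t\in[0,1]$ is at least $a/4$ from every edge. The $i$th edge on either side is then at least $ia/4$ away. A product above with $m'$ factors therefore has modulus at least $m'!\,[a/(8L)]^{m'}=e^{-O(m)}$. The integral of $P^2H$ over such $t$ tends to a positive constant, so $[-\delta L,\delta L]$ contributes at least $e^{-O(m)}$ in modulus to $Q(p)$.

For $|t|\ge\delta L$, Eq. (5.2) gives $|p(t)|\le|P(t)|e^{n|t|/L}\le e^{o(t^2)}$ uniformly. This region contributes at most $e^{-\delta^2L^2/3}$, which is negligible. Hence $|Q(p)|\ge N^{-o(1)}$. The same estimate gives $D^2\le N^{\mu-1+o(1)}$, because $p$ vanishes at all edges in $[-L,L]$.

Finally, $\int p\,\mathrm{He}_l'H\,dt=l\,\mathbb Ep^{(l-1)}(Z)$. Cauchy's estimate on circles of radius $L$ bounds every derivative of $p$ at $t$ by $(n/L)^ne^{O(m)+n|t|/L}$. Thus $B^2\le e^{O(m)}a^{-2n}=N^{(1+\delta)\mu+o(1)}$. Lemma 1 gives $R_N\ge N^{-(1+\delta)\mu-o(1)}$, and $\delta$ is arbitrary. ∎

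## VI. The critical pitch

Since $\mu<1$ for every $\lambda>0$, efficiency requires still smaller pixels. To state the threshold, let $K$ and $E$ be the complete elliptic integrals of modulus $\kappa\in(0,1)$, and define

$$
\alpha=4\kappa K,\quad\beta=4K,\quad\xi=\beta^2(1-E/K),\quad\gamma=8EK-4(1-\kappa^2)K^2. \tag{6.1}
$$

Since $d\gamma/d\kappa=8E\,dK/d\kappa>0$, the map $\kappa\mapsto\gamma$ is an increasing bijection onto $(\pi^2,\infty)$. Put

$$
G(v)=\frac{v^2+\xi}{2\sqrt{(v^2+\alpha^2)(v^2+\beta^2)}},
$$

$$
S(\gamma)=\frac\gamma2\ln\frac{1+\kappa}{1-\kappa}-\frac{\alpha\beta}4+\min_{v>0}\left[\frac{v^2}4-\pi v+\int_0^v(v-x)G(x)\,dx\right]. \tag{6.2}
$$

Appendix C shows that $S$ is continuous and strictly increasing, with a unique zero $\gamma_c$. Numerical evaluation gives $(\gamma,S)\approx(16.995,-0.078)$ at $\kappa^2=0.79$ and $(17.205,0.242)$ at $\kappa^2=0.80$, so

$$
\gamma_c\approx17.05,\qquad c_*:=\sqrt{\gamma_c}\approx4.13.
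$$

The proofs do not use these decimal values.

**Theorem 3.** *Fix $\Delta,s,k$ in the model of Sec. II, and let the pitch depend on $N$.*

*(i) If $\limsup a^2M_N<\gamma_c$, there are estimators, linear in the pixel counts, such that*

$$
\sup_FN\left|\mathbb E(\check\theta-\theta_k)^2-\mathrm{CRB}^{(\rm direct)}\right|\to0.
$$

*(ii) If $a^2M_N\to\gamma\in(\gamma_c,\infty)$, then*

$$
R_N=\frac1N\exp\left\{\left[\frac{2S(\gamma)}\gamma+o(1)\right]\frac{\ln N}{\ln\ln N}\right\}. \tag{6.3}
$$

The threshold is thus independent of the moment order, the object size, and the grid offset.

The proof starts from the trapezoidal rule

$$
Q_a(p)=\sum_jw_j^{(0)}p(t_j),\qquad w_j^{(0)}=aP(t_j)H(t_j).
$$

The next lemma, proved in Appendix D, identifies $S$ as the exponential cost of making this rule exact to a high degree.

**Lemma 3.** *Fix $\gamma>\pi^2$, let $a\to0$, and put $m=\lfloor\gamma/a^2\rfloor$.*

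*(a) There are weights $w^{(1)}$ with $\|w^{(1)}\|\le e^{[S(\gamma)+o(1)]/a^2}$ such that the rule $w^{(0)}+w^{(1)}$ reproduces $Q$ on all polynomials of degree below $m$.*

*(b) There is a real polynomial $p$ of degree at most $m+1$ such that, with $B$ and $D$ as in Lemma 1,*

$$
|Q(p)-Q_a(p)|\ge e^{[S(\gamma)-o(1)]/a^2},\qquad D\le e^{o(1/a^2)},\qquad B^2\le e^{O(m)}m!.
$$

*Proof of Theorem 3.* For the upper bounds, choose $\gamma'>\max(\pi^2,\limsup a^2M_N)$. Apply Lemma 3(a) with $\gamma'$, and let $w=w^{(0)}+w^{(1)}$ and $h=h_w-\mathrm{He}_k$.

Up to a constant, $h_{w^{(0)}}(x)$ is a Riemann sum for $\int_0^xP$, with error $O(a)(1+|x|)^k$. Both $h_{w^{(0)}}$ and $\mathrm{He}_k$ have zero mean under $H$. Equation (3.3) therefore gives

$$
\|h\|_*\le Ca+e^{[S(\gamma')+o(1)]/a^2}. \tag{6.4}
$$

By Eq. (2.2), the bias is $b_w(y)=\sum_l(y^l/l!)\int h\,\mathrm{He}_lH\,dx$. Exactness removes the terms with $l\le m$. The Cauchy–Schwarz and Bessel inequalities, together with Eq. (3.7), then give

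$$
b_w(y)^2\le T_m\|h\|_*^2\le\|h\|_*^2/N.
$$

For every $F$, the standard deviations of $h_w(X_1)$ and $\mathrm{He}_k(X_1)$ differ by at most $\|h\|_*$. In case (i), take $\gamma'<\gamma_c$, so that $\|h\|_*\to0$ and the claim follows. In case (ii), let $\gamma'\downarrow\gamma$ to obtain the upper bound in Eq. (6.3).

For the lower bound, apply Lemma 3(b) with $\gamma'\in(\gamma_c,\gamma)$. The Cauchy–Schwarz inequality gives $|Q_a(p)|\le CD\le e^{o(1/a^2)}$. Since $S(\gamma')>0$, it follows that $|Q(p)|\ge e^{[S(\gamma')-o(1)]/a^2}$. Moreover,

$$
e^{O(M_N)}B^2\le N^{\gamma'/\gamma+o(1)}=o(N).
$$

Lemma 1 yields $NR_N\ge e^{[2S(\gamma')-o(1)]/a^2}$. Now let $\gamma'\uparrow\gamma$. ∎

## VII. Comparison with SPADE

For the same point-spread function, ideal SPADE sends a photon from $y$ into a mode $q$ that is Poisson distributed with mean $y^2/4$. The sample mean of $4^jq(q-1)\cdots(q-j+1)$ is unbiased for $\theta_{2j}$, with variance $O(1/N)$ uniformly in $F$ [3]. To reach a worst-case error $R\to0$ for an even moment, SPADE therefore needs $N=O(1/R)$ photons. By Theorem 1, a camera of fixed pitch needs

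$$
\ln N=[1+o(1)]\,\frac{a^2\ln^2(1/R)}{32\ln^2\coth(a\Delta/4)}. \tag{7.1}
$$

Both instruments have countably many ideal detectors, and the gap between them is superpolynomial in $1/R$.

Shifting the camera by multiples of $a/n$, for a fixed integer $n$, does not restore a power law. The resulting data can be computed from those of a camera with pitch $a/n$, to which Theorem 1 applies. The theorems also hold in two dimensions for a circular Gaussian point-spread function, square pixels, objects in $[-\Delta,\Delta]^2$, and moments along a pixel axis. Summing over the other pixel index gives the upper bounds, and objects on that axis give the lower bounds.

A coarse camera provides a simple numerical illustration. Take $a=4$, $s=1/2$, and $\Delta=2$. Place sources at $0.8$, $-1.7$, and $2$, with relative brightnesses determined by $\Pr(X_1>t)=\Pr(X_1<-t)$ for $t=2$ and $t=6$. The brightnesses are approximately $0.638$, $0.287$, and $0.075$, and the centroid is approximately $0.174$.

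This object and its mirror image have pixel distributions within $10^{-15}$ in total variation, because the first unmatched edges are at $\pm10$. By Eq. (3.6), the worst-case root-mean-square centroid error exceeds $0.17$ even with $10^{13}$ photons. Equation (2.3) would predict less than $10^{-6}$.

## VIII. Conclusion

For a Gaussian point-spread function and an object of known bounded extent, the limits of small pixels and many photons do not commute. Every fixed pitch gives an error that decays more slowly than any power of $N$. The bound of Ref. [3] is recovered below a sharp critical pitch of order $\sqrt{\ln\ln N/\ln N}$.

The results have two limitations. First, they are asymptotic. The bias left by Sheppard's corrections carries a factor $e^{-2\pi^2/a^2}$ [8], so at realistic photon numbers the effect matters mainly for undersampled cameras. Second, the proofs use the Gaussian form. For a bandlimited point-spread function with enough finite moments and a sufficiently fine grid, Sheppard's corrections are exact [9] and the $1/N$ rate survives. The Gaussian approximation can therefore change even the convergence rate of a semiparametric problem. I have not determined the rates for undersampled bandlimited systems or in the presence of background light.

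## Appendix A: Proof of Lemma 1

Let $c_l=\int p\,\mathrm{He}_l'H\,dt$, so that $c_0=0$ and $c_k=Q(p)$. The polynomial $q=tp-p'$ satisfies

$$
qH=-(pH)',\qquad q=\sum_lc_l\,\mathrm{He}_l/l!.
$$

Put $M=\max(\deg q,\lceil2M_N\rceil)$.

If a polynomial of degree at most $M$ is bounded by $1$ on $[-\Delta,\Delta]$, its Chebyshev expansion shows that its monomial coefficients have absolute sum at most $C^M$. The functional $y^l\mapsto c_l$ on these polynomials thus has norm at most $C^MB$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\sigma$ on $[-\Delta,\Delta]$ with moments $c_0,\dots,c_M$ and $\|\sigma\|\le C^MB$. Equations (2.2) and (3.7) give

$$
H*\sigma=(q+q_1)H,\qquad\int q_1^2H\,dx\le\|\sigma\|^2T_M\le\|\sigma\|^2/N.
$$

For $\eta\|\sigma\|\le1$, define the probability measures

$$
F_\pm=(1-\eta\|\sigma\|/2)\,\delta_0+\eta\sigma_\pm.
$$

Their $k$th moments differ by $\eta Q(p)$. Each gives pixel $j$ a probability of at least $\pi_j/2$, where $\pi_j=\int_{t_j}^{t_{j+1}}H\,dx$. For either edge $t$ of that pixel, $\pi_j\ge aH(t)e^{-a|t|-1/2}$. The one-photon chi-square divergence therefore obeys

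$$
\chi^2\le4\eta^2\left\{\sum_j\frac{[(pH)(t_j)-(pH)(t_{j+1})]^2}{\pi_j}+\int q_1^2H\,dx\right\}\le\eta^2\left(28D^2+\frac{4\|\sigma\|^2}N\right).
$$

Choose $\eta^{-2}=56ND^2+8\|\sigma\|^2$. The $N$-photon relative entropy is then at most $N\chi^2\le1/2$, and Pinsker's inequality gives $d\le1/2$. Equation (3.6) proves the lemma. ∎

## Appendix B: Proof of Lemma 2

Regard

$$
\Gamma_0(u)=\frac{g(y)+g(-y)}2,\qquad\Gamma_1(u)=\frac{g(y)-g(-y)}{2\cosh(ay/2)}
$$

as functions of $u$. They are even and odd, respectively. Both are analytic off the cuts $\{iv:|v|\ge v_0\}$, where $v_0=1/\sinh(a\Delta/2)$, and have at worst inverse-square-root singularities at $\pm iv_0$. Their Chebyshev series give $g=\sum_mg_me_m$, with

$$
g_m=\frac1{\pi i}\oint\Gamma_{\bar m}(u)\,\bigl(u+\sqrt{u^2-1}\bigr)^{-m-1}du.
$$

The contour surrounds $[-1,1]$, and the root behaves as $u$ at infinity.

Expand the contour to an ellipse with foci $\pm1$ that passes slightly beyond $\pm iv_0$, indented along the cuts. Since $v_0+\sqrt{v_0^2+1}=1/r$, the ellipse contributes $O(r_1^m)$ for some $r_1<r$. The two cuts contribute equally by parity.

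Put $\tau=\pi/a$. The two sides of the upper cut at $u=iv$ correspond to $y=\pm\eta+i\tau$, where $\cosh(a\eta/2)=v/v_0$. With $J(\eta)=\operatorname{Im}g(\eta+i\tau)$, the jumps of $\Gamma_0$ and $\Gamma_1$ are

$$
i[J(\eta)-J(-\eta)]\qquad\text{and}\qquad\frac{J(\eta)+J(-\eta)}{\sinh(a\eta/2)}. \tag{B1}
$$

Near the branch point, $v-v_0$ is asymptotically proportional to $\eta^2$. By Watson's lemma, a jump with leading power $\eta^d$ gives $|g_m|\asymp m^{-1-d/2}r^m$ for large $m$ of the corresponding parity.

It remains to find $d$. Write $J(\eta)=|g(\eta+i\tau)|\sin\vartheta(\eta)$, where the modulus is nonzero and

$$
\vartheta(\eta)=\pi\left(\frac{k-1}2-s\right)+\tau\eta-(k-1)\arctan\frac\eta\tau.
$$

In the three cases of Theorem 1, $J$ vanishes at the origin to order exactly $0$, $1$, and $3$, respectively. The smaller of the two leading powers in Eq. (B1) is then $d=-1$, $1$, and $3$. In each case $\nu=2+d/2$. ∎

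## Appendix C: The constrained equilibrium measure

The density below is due to Douglas and Kazakov [17]; see also Ref. [18]. I verify the properties needed here.

In the upper half-plane, define

$$
Y(z)=\sqrt{(z^2-\alpha^2)(z^2-\beta^2)}\sim z^2,\qquad\psi(z)=-\int_\beta^z\frac{x^2-\xi}{2Y(x)}\,dx.
$$

The inequalities $(1-\kappa^2)K<E<K$ give $0<\xi<\alpha^2$. Let $K'$ and $E'$ be the complementary elliptic integrals. The standard reductions and Legendre's relation give

$$
\int_0^\alpha\frac{x^2-\xi}{|Y|}dx=\beta(K-E)-\frac{\xi K}\beta=0,\qquad\int_\alpha^\beta\frac{x^2-\xi}{|Y|}dx=\beta E'-\frac{\xi K'}\beta=2\pi.
$$

Hence $\psi(0)=-i\pi$, and $\psi$ is imaginary on the imaginary axis. On the real axis, $\operatorname{Im}\psi=-\pi\rho$, where

$$
\rho(x)=\begin{cases}1,&|x|\le\alpha,\\[2pt] \dfrac1{2\pi}\displaystyle\int_{|x|}^\beta\frac{t^2-\xi}{|Y(t)|}dt,&\alpha<|x|<\beta,\\[6pt] 0,&|x|\ge\beta.\end{cases}
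$$

This density is continuous and takes values in $[0,1]$. The real part of $\psi$ is odd, nonpositive for $x\ge0$, and zero on $[\alpha,\beta]$.

At infinity, $\psi(z)=-z/2+\gamma/z+O(z^{-3})$. Therefore

$$
\psi(z)+\frac z2=\int\frac{\rho(x)}{z-x}\,dx,\qquad\int\rho\,dx=\gamma.
$$

Define $V(z)=\int\ln|z-x|\,\rho(x)\,dx-V_0$, with $V_0$ chosen so that $V(\beta)=\beta^2/4$. The derivative of $V(x)-x^2/4$ is $\operatorname{Re}\psi(x)$, so

$$
V(x)\ge x^2/4\quad(|x|\le\beta),\qquad V(x)\le x^2/4\quad(|x|\ge\alpha). \tag{C1}
$$

Now put

$$
\Lambda(z)=V(z)-\operatorname{Re}(z^2)/2-2\pi\operatorname{Im}z.
$$

Integration by parts gives

$$
V(0)=\int_0^\alpha\frac{x(x^2-\xi)}{2|Y|}dx=\frac\gamma2\ln\frac{1+\kappa}{1-\kappa}-\frac{\alpha\beta}4.
$$

Also $\psi(iv)=-i\pi-i\int_0^vG$. Thus the bracket in Eq. (6.2) equals $\Lambda(iv)-V(0)$, and

$$
S(\gamma)=\min_{v>0}\Lambda(iv). \tag{C2}
$$

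The second derivative in $v$ is $1/2+G>0$. The first derivative is

$$
v-2\pi+\int\frac{v\,\rho(x)}{x^2+v^2}\,dx,
$$

and the integral lies in $(0,\pi)$. There is consequently a unique minimizer $v_*\in(\pi,2\pi)$, and $S$ is continuous.

To prove monotonicity, let tildes denote the quantities for some $\tilde\gamma>\gamma$. The continuous function $\tilde V-V$ is harmonic off the real set $\alpha\le|x|\le\tilde\beta$. It is nonnegative on that set by Eq. (C1), and it tends to $+\infty$ at infinity. The minimum principle makes it positive in the upper half-plane, so $S(\tilde\gamma)>S(\gamma)$.

Finally, $0<G\le1/2$, so the minimum in Eq. (6.2) lies in $[-\pi^2,-\pi^2/2]$. The term $V(0)$ tends to $0$ as $\kappa\to0$ and is asymptotic to $4K^2$ as $\kappa\to1$. Hence $S$ has exactly one zero.

## Appendix D: Proof of Lemma 3

### 1. Choice of nodes

Put $\varepsilon=a^2$ and $x_j=at_j$. These points form a lattice of spacing $\varepsilon$. Call $x_j$ a node if $\lfloor\varepsilon^{-1}\int_{-\infty}^x\rho\rfloor$ increases from $x=x_{j-1}$ to $x=x_j$.

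Because $0\le\rho\le1$, there are exactly $m=\lfloor\gamma/\varepsilon\rfloor$ nodes. All of them lie in $|x|\le\beta+\varepsilon$, and every lattice point in $|x|\le\alpha-\varepsilon$ is a node. Their counting measure, multiplied by $\varepsilon$, converges weakly to $\rho\,dx$. Define

$$
\omega(z)=e^{-V_0/\varepsilon}\prod_{\text{nodes}}(z-x_j).
$$

For a lattice point $x$ and $\delta<1$, the nodes with $0<|x-x_j|<\delta$ contribute at most $2\int_0^\delta|\ln t|\,dt$ to $\varepsilon\sum|\ln|x-x_j||$. Truncating the logarithm and using weak convergence therefore gives

$$
\varepsilon\sum_{\text{nodes }x_j\ne x}\ln|x-x_j|-V_0=V(x)+o(1),
$$

uniformly over lattice points in bounded sets. Equation (C1) now implies

$$
\varepsilon\ln|\omega'(x_j)|\ge x_j^2/4-o(1)\quad\text{at the nodes}, \tag{D1}
$$

$$
\varepsilon\ln|\omega(x_j)|\le x_j^2/4+o(1)\quad\text{at lattice points in bounded sets}. \tag{D2}
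$$

Outside a large fixed interval, $\varepsilon\ln|\omega(x)|\le\gamma\ln(|x|+\beta+1)-V_0\le x^2/8$.

### 2. The quadrature error

Apply Poisson summation, pair the opposite frequencies, and shift the contour upward. For any real polynomial $p$ and any $v>0$, the result is

$$
Q(p)-Q_a(p)=-\frac{2}{a\sqrt{2\pi}}\operatorname{Re}\int_{\mathbb R+iv}p(z/a)P(z/a)\,e^{-z^2/(2\varepsilon)}\frac\zeta{1-\zeta}\,dz, \tag{D3}
$$

where $\zeta=e^{2\pi i(z/\varepsilon-s)}$.

Introduce the phase

$$
\Theta_\varepsilon(z)=\varepsilon\ln\omega(z)-z^2/2+2\pi iz,
$$

using the principal logarithm of each factor. It converges locally uniformly in the upper half-plane to an analytic function $\Theta$ with real part $\Lambda$. By symmetry and Appendix C, $\Theta'(iv_*)=0$ and $\Theta''(iv_*)=-1/2-G(v_*)<0$. Hurwitz's theorem supplies critical points $z_\varepsilon\to iv_*$ of $\Theta_\varepsilon$, and $\operatorname{Re}\Theta_\varepsilon(z_\varepsilon)\to S(\gamma)$.

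For $v\ge3$ and $\varepsilon\le1$,

$$
\operatorname{Re}\Theta_\varepsilon''(x+iv)=\varepsilon\sum_{\text{nodes}}\frac{v^2-(x-x_j)^2}{[v^2+(x-x_j)^2]^2}-1\le\frac1v+\frac\varepsilon{v^2}-1\le-\frac12.
$$

The first inequality holds because the positive part of the summand is unimodal, with integral $1/v$ and maximum $1/v^2$. On the entire horizontal line through $z_\varepsilon$, it follows that

$$
\left|e^{[\Theta_\varepsilon(z)-\Theta_\varepsilon(z_\varepsilon)]/\varepsilon}\right|\le e^{-|z-z_\varepsilon|^2/(4\varepsilon)}. \tag{D4}
$$

Use this line in Eq. (D3) from now on.

### 3. Part (a)

For each node, let

$$
\ell_j(t)=\frac{\omega(at)}{(at-x_j)\,\omega'(x_j)},\qquad w_j^{(1)}=Q(\ell_j)-Q_a(\ell_j),
$$

and set the other weights to zero. Lagrange interpolation shows that $w^{(0)}+w^{(1)}$ is exact below degree $m$.

On the contour, $|z-x_j|\ge3$. Equations (D1), (D3), and (D4) give

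$$
|w_j^{(1)}|\le e^{[S(\gamma)-x_j^2/4+o(1)]/\varepsilon}
$$

uniformly in $j$. At the nodes, $t_j^2=x_j^2/\varepsilon$ and $|t_j|=O(1/a)$. Substitution into Eq. (3.1) proves part (a).

### 4. Part (b)

Take $p_n(t)=(at)^n\omega(at)$ for $n=0,1$, and let $I_n$ be the corresponding integral in Eq. (D3). Substitute $z=z_\varepsilon+ax$. Dominated convergence, justified by Eq. (D4), gives

$$
I_n=a^{2-k}e^{-2\pi is}e^{\Theta_\varepsilon(z_\varepsilon)/\varepsilon}\left[k(iv_*)^{k-1+n}\sqrt{\frac{2\pi}{|\Theta''(iv_*)|}}+o(1)\right].
$$

Since $I_1/I_0\to iv_*$, at least one of $|\operatorname{Re}I_0|$ and $|\operatorname{Re}I_1|$ is at least $|I_0|/2$ for small $a$. Let $p$ be the corresponding polynomial. This proves the first inequality in part (b).

For the second, Eq. (D2) and the bound outside a fixed interval give

$$
D^2=\frac1{a\sqrt{2\pi}}\sum_jx_j^{2n}\,\omega(x_j)^2\,e^{-x_j^2/(2\varepsilon)+|x_j|}\le e^{o(1/\varepsilon)}.
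$$

For the third, $|p(t)|\le e^{O(m)+(m+1)a|t|}$ and $m^2a^2=O(m)$, so $\int p^2H\,dt\le e^{O(m)}$. Only $l\le m+2$ contributes to $B$, and $\int(\mathrm{He}_l')^2H\,dt=l\cdot l!$. The Cauchy–Schwarz inequality gives $B^2\le e^{O(m)}m!$. ∎
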